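# A Comparison Principle for the Bias of Quantile SGD under Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Lei and Wu (2026) determined the leading bias and mean squared error of quantile stochastic gradient descent (SGD) on a stationary stream with finite memory. Their proof bounds moments of every order, estimates the projection error and solves two coupled recursions. We give a shorter, self-contained proof that needs none of these steps. A differential inequality for a polynomial, checked only near the target quantile, gives an upper bound on its expectation. Applying this bound to two quadratics, with both signs, yields the exact limits. The same proof covers every threshold delay and a wider class of stepsizes, and it extends to small constant stepsizes. We also reduce their root-$n$ coverage theorem for score inversion to Chebyshev's inequality and the ordinary Berry–Esseen bound for bounded, finitely dependent sums.

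## 1 Introduction

Quantile SGD is the Robbins–Monro (1951) recursion that lowers a threshold when the new observation falls below it and raises the threshold otherwise. With serially dependent data, the threshold and the new observation are driven by some of the same innovations. The main theorem of Li, Lei and Wu (2026, Theorem 1), hereafter LLW, identifies the resulting bias. It is asymptotic to the stepsize times an explicit constant, and this constant can change when the stream is reversed.

The constant involves only quantities at the target quantile, so much of the proof is spent showing that the rest of the state space is negligible. The natural estimate, a mean squared error of the order of the stepsize, falls just short. It leaves both the Taylor remainder of the drift and the projection error at the same order as the bias. LLW close this gap by an induction over higher moments.

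We avoid the gap by proving only upper bounds. In an upper bound, one may add a high even power to the test function and later discard it because it is nonnegative. This penalty leaves the first two derivatives at the target unchanged. Away from the target, it gives the drift and the projection favorable signs, so neither has to be estimated. Lower bounds follow by changing the sign of the original test function.

**Contributions.**

- *Bias by comparison.* One inequality (Lemma 2) and a penalty (Proposition 3) prove all three assertions of LLW's Theorem 1 under their assumptions. The proof invokes no outside result beyond elementary probability and calculus.
- *Delays and stepsizes.* The same argument proves their delay theorem (LLW, Theorem 3), allows every stepsize exponent in $(0,1)$, and gives a constant-stepsize expansion (Theorem 1, Corollary 4).
- *Coverage by a tangent line.* Replacing a square root by its tangent handles both the random denominator and the convex hull in their coverage theorem (LLW, Theorem 5; Theorem 5 below).

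| Task in the bias proof | LLW, Appendices A.1–A.2, B.1–B.2, C | This paper |
|---|---|---|
| Localization | Induction over all even moments | A pointwise inequality for the penalty |
| Projection | Remainder bounded through high moments | Dropped by its sign |
| Dependence | Separate expansions for moments, drift and cross-moment | One expansion |
| Limits | Coupled mean and second-moment recursions | One scalar inequality |
| Delays | Two further proofs | The same proof |

## 2 Related work

**Bias of stochastic approximation.** For smooth updates with constant stepsizes, bias expansions are known under independent noise (Dieuleveut et al., 2020) and Markov noise (Allmeier and Gast, 2024; Huo et al., 2024). Allmeier and Gast also work with test functions, but they assume four derivatives of the update, which excludes the quantile indicator. Wei et al. (2026) prove a small-stepsize central limit theorem for quantile SGD with independent inputs. The closest work is LLW, whose proof is the only earlier one we know for their expansion.

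**Sources of the argument.** We keep LLW's device of freezing the iterate before the dependence window and expanding the conditional distribution function. Conditioning on an older iterate is standard under Markov noise (Srikant and Ying, 2019). Our scalar recursion is a form of the lemma of Chung (1954), proved again here. Penalized test functions are familiar from viscosity solutions (Crandall et al., 1992), and one of our two quadratics is the classical second-order linearizing coordinate of the mean ODE. Our contribution is to combine these devices into a one-sided bound that replaces the moment and projection estimates.

**Studentized sums.** LLW obtain coverage from the self-normalized approximation of Zhang (2024). Linearizing the denominator is a classical alternative for Student's statistic (see Shao, 2005). Cai, Lu and Zhang (2026, Section 3.1) use the same linearized statistic as we do, for Bartlett studentization. The bound on the effect of flipping one indicator, and its use in proving connectedness, come from LLW (Appendix E). We apply them to the linearized acceptance set.

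## 3 Setting and assumptions

We use the model of LLW. The innovations $\varepsilon_t$ are i.i.d., and $\mathcal F_t=\sigma(\varepsilon_s:s\le t)$. The observations $X_t$ have marginal distribution function $F$, with $F(q^\star)=\tau\in(0,1)$. Put
$$g_t(q)=\mathbf 1(X_t\le q)-\tau,\qquad \psi_t=g_t(q^\star),\qquad H(q)=F(q)-\tau.$$
For a fixed delay $d\ge1$, the recursion is
$$q_t=\Pi_I\{q_{t-1}-\eta_tg_t(q_{t-d})\},\tag{1}$$
where $\Pi_I$ projects onto $I=[\underline q,\overline q]$ and $q_s=q_0\in I$ is deterministic for $s\le0$. Ordinary quantile SGD has $d=1$. The averages of $q_t$ and $\eta_t$ over $1\le t\le n$ are $\bar q_n$ and $\bar\eta_n$.

The stepsizes are positive and satisfy
$$\eta_t\to0,\qquad \eta_t^{-1}-\eta_{t-1}^{-1}\to0.\tag{2}$$
Consequently $\eta_{t-1}/\eta_t=1+o(\eta_t)$ and $\sum_t\eta_t=\infty$. Condition (2) holds for $\eta_t=c(t+t_0)^{-\gamma}$ with $0<\gamma<1$; LLW take $1/2<\gamma<1$.

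**Assumption 1 (Finite memory).** For some fixed $r\ge1$, $X_t=G(\varepsilon_{t-r+1},\dots,\varepsilon_t)$.

**Assumption 2 (Marginal law).** The target is interior to $I$, and $F$ has a bounded density $f$ on a neighborhood of $I$. This density is continuously differentiable near $q^\star$, with $h=f(q^\star)>0$. There is $\mu>0$ such that $(q-q^\star)H(q)\ge\mu(q-q^\star)^2$ for $q\in I$.

**Assumption 3 (Conditional law).** The function $F_t(q)=\mathbb P(X_t\le q\mid\mathcal F_{t-1})$ has a density $f_t$. On one neighborhood of $q^\star$, a single constant bounds $f_t$ and $|f_t'|$ for all $t$.

**Assumption 4 (Weights).** We have $\mathbb P(X_t=q^\star)=0$. The deterministic weights obey $0\le w_t\le C_wn^{-1/2}$ and $\sum_{t\le n}w_t^2=1$, and $V_n=\operatorname{Var}(\sum_{t\le n}w_t\psi_t)\ge v_*>0$.

Assumption 4 is used only for coverage.

## 4 Directional bias by comparison

With empty sums read as zero, let
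$$\Gamma_k=\mathbb E(\psi_t\psi_{t-k}),\qquad \Omega=\Gamma_0+2\sum_{k=1}^{r-1}\Gamma_k,\qquad \kappa=\sum_{k=d}^{r-1}\mathbb E\{\psi_{t-k}f_t(q^\star)\}.$$

**Theorem 1 (Bias and second moment).** *Suppose that (2) and Assumptions 1–2 hold. If $d<r$, suppose also that Assumption 3 holds. Then*
$$\frac{\mathbb E(q_t-q^\star)}{\eta_t}\longrightarrow B:=\frac{\kappa}{h}-\frac{f'(q^\star)\Omega}{4h^2},\qquad \frac{\mathbb E(q_t-q^\star)^2}{\eta_t}\longrightarrow\frac{\Omega}{2h}.$$
*Moreover, $\mathbb E(\bar q_n-q^\star)=B\bar\eta_n+o(\bar\eta_n)$. For $\eta_t=c(t+t_0)^{-\gamma}$, the last remainder is $o(n^{-\gamma})$.*

The case $d=1$ contains LLW's Theorem 1, and general $d$ gives their Theorem 3. For the rest of this section and in Appendix A, translate the data so that $q^\star=0$.

### 4.1 A local comparison principle

The next two results hold under the hypotheses of Theorem 1. Dependence enters them through the linear functional
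$$\mathcal L(\varphi)=\kappa\,\varphi'(0)+\tfrac12\Omega\,\varphi''(0).$$

**Lemma 2 (One-step inequality).** *Let $\varphi$ be a polynomial with $\varphi'(\underline q)<0<\varphi'(\overline q)$. There is a bounded real sequence $(R_t)$ such that, for all large $t$,*
$$\mathbb E\varphi(q_t)\le\mathbb E\varphi(q_{t-1})-\eta_t\,\mathbb E(H\varphi')(q_{t-1})+\eta_t^2R_t.\tag{3}$$
*If $q_t\to0$ in probability, then $R_t\to\mathcal L(\varphi)$.*

**Proposition 3 (Local comparison).** *Let $p$ be a polynomial and $\lambda>0$. If $Hp'\ge\lambda p$ on some neighborhood of $0$, then*
$$\limsup_{t\to\infty}\frac{\mathbb E p(q_t)}{\eta_t}\le\frac{\mathcal L(p)}{\lambda}.$$

The proof applies Lemma 2 to $\varphi(q)=p(q)+(q/\delta)^{2N}$. For small $\delta$ and large $N$, this function has the required endpoint signs and satisfies $H\varphi'\ge\lambda\varphi$ on all of $I$ (Appendix A.2).

**Mechanism.** Put $\beta=f'(0)/(2h)$, so that $H(q)=h(q+\beta q^2)+o(q^2)$. The quadratics $p_1(q)=q-\beta q^2$ and $p_2(q)=q^2$ satisfy
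$$Hp_1'=hp_1+o(q^2),\qquad Hp_2'=2hp_2+o(q^2).\tag{4}$$
Thus Proposition 3 applies to $\pm p_1$ and $\pm p_2$ after an arbitrarily small perturbation. The upper and lower bounds meet, and the identity $q=p_1+\beta p_2$ gives the bias (Appendix A.3).

### 4.2 Constant stepsizes

LLW name constant stepsizes as a direction for further work. For recursion (1), our proof needs only a different reading of the limits.

**Corollary 4 (Small constant stepsizes).** *In Theorem 1, replace (2) by $\eta_t\equiv\eta$. Then*
$$\lim_{\eta\downarrow0}\limsup_{t\to\infty}\left\{\left|\frac{\mathbb E(q_t-q^\star)}{\eta}-B\right|+\left|\frac{\mathbb E(q_t-q^\star)^2}{\eta}-\frac{\Omega}{2h}\right|\right\}=0.$$

## 5 Score inversion by linearization

Fix a lag window $b$ and $\alpha\in(0,1)$. Let $z=\Phi^{-1}(1-\alpha/2)$, where $\Phi$ is the standard normal distribution function. With all indices in $\{1,\dots,n\}$, define
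$$S_n(q)=\sum_tw_tg_t(q),\qquad \widehat V_b(q)=\sum_{|s-t|\le b}w_sw_tg_s(q)g_t(q).$$
LLW's interval $C^{\rm H}_{n,\alpha}$ is the closed convex hull of
$$\mathcal A_n=\Big\{q:|S_n(q)|\le z\sqrt{\widetilde V(q)}\Big\},\qquad \widetilde V(q)=\max\{\widehat V_b(q),1/n\}.$$

**Theorem 5 (Root-$n$ coverage; LLW).** *Under Assumptions 1 and 4, for every fixed $b\ge r-1$,*
$$\big|\mathbb P(q^\star\in C^{\rm H}_{n,\alpha})-(1-\alpha)\big|\le Cn^{-1/2},$$
*where $C$ depends only on $r,b,\alpha,C_w,v_*$.*

Replace the square root by its tangent at $V_n$. The acceptance set grows into an interval, whose closure therefore contains the hull. Membership of $q^\star$ in that interval is decided by two ordinary sums of bounded, finitely dependent variables. The error of the tangent is quadratic, so Chebyshev's inequality controls it (Appendix B). This replaces the self-normalized limit theorem, denominator identity, exponential concentration and local exactness argument used by LLW.

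## 6 Discussion

The bias expansion needs only convergence in probability and a local drift inequality, once a penalty has fixed the signs elsewhere. Like LLW's theorem, the argument gives no rate for the remainder. It does not replace the moment bounds in their quantitative Bahadur representation, which is a separate result. Compactness of $I$ is used in choosing the penalty, and the coverage proof requires a fixed window.

## Roadmap and notation

Appendix A proves the results of Section 4, and Appendix B independently proves Theorem 5. The constant $C$ may vary between occurrences and is free of $t$ and $n$. In Appendix A it may depend on the model, the delay and the test polynomial. We write $o_{\mathbb P}(1)$ for a term that tends to zero in probability.

## A Proof of the bias expansion

### A.1 The one-step inequality

*Proof of Lemma 2.* For large $t$, write
$$m=\max(r,d),\qquad \eta=\eta_t,\qquad x=q_{t-1},\qquad y=q_{t-d},\qquad a=q_{t-m}.$$
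Then $a$ is independent of $X_t$. Since the scores are bounded, $|x-a|+|y-a|\le C\eta$.

*The inequality.* The unprojected update lies within $\eta$ of $I$. By the endpoint signs and the continuity of $\varphi'$, projection cannot increase $\varphi$ once $\eta$ is small. Taylor's formula therefore gives
$$\varphi(q_t)\le\varphi(x)-\eta\varphi'(x)g_t(y)+\tfrac12\eta^2\varphi''(x)g_t(y)^2+C\eta^3.$$
Decompose
$$\varphi'(x)\{g_t(y)-H(x)\}=\varphi'(a)\{g_t(a)-H(a)\}+\eta(T_1+T_2+T_3),$$
where
$$\begin{aligned}
\eta T_1&=\{\varphi'(x)-\varphi'(a)\}\{g_t(a)-H(a)\},\\
\eta T_2&=\varphi'(x)\{H(a)-H(x)\},\\
\eta T_3&=\varphi'(x)\{g_t(y)-g_t(a)\}.
\end{aligned}$$
By independence, $\varphi'(a)\{g_t(a)-H(a)\}$ has mean zero. Hence (3) holds with
$$R_t=\mathbb E\{\tfrac12\varphi''(x)g_t(y)^2-T_1-T_2-T_3\}+C\eta.$$
The variables $T_1$ and $T_2$ are uniformly bounded, because $\varphi'$ and $H$ are Lipschitz on $I$. The variable $T_3$ vanishes unless $|X_t-a|\le C\eta$. Independence and the bounded marginal density then give
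$$\mathbb E(|T_3|\mid a)\le C.\tag{5}$$
Thus $(R_t)$ is bounded.

*The limit.* Suppose that $q_t\to0$ in probability. For fixed $j,k$ and every $\epsilon>0$,
$$\mathbb P\{g_{t-k}(q_{t-j})\ne\psi_{t-k}\}\le\mathbb P(|X_1|\le\epsilon)+\mathbb P(|q_{t-j}|>\epsilon),$$
so the left side tends to zero. The probability of a projection in the last $m$ steps also tends to zero, since $0$ is interior to $I$. Summing the updates and using $\eta_{t-k}/\eta\to1$, we obtain
$$\frac{q_{t-j}-a}{\eta}=-U_j+o_{\mathbb P}(1),\qquad U_j=\sum_{k=j}^{m-1}\psi_{t-k},\qquad 1\le j\le m.\tag{6}$$
With the mean value theorem, these facts give
$$g_t(y)^2=\psi_t^2+o_{\mathbb P}(1),\qquad T_1=-\varphi''(0)U_1\psi_t+o_{\mathbb P}(1),\qquad T_2=\varphi'(0)hU_1+o_{\mathbb P}(1).$$
All three variables are uniformly bounded. Their expectations therefore tend to $\Gamma_0$, $-\varphi''(0)\sum_{k=1}^{r-1}\Gamma_k$ and $0$, respectively. Here we used $\mathbb EU_1=0$ and $\Gamma_k=0$ for $k\ge r$.

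It remains to show that $\mathbb ET_3\to-\kappa\varphi'(0)$. If $d\ge r$, then $y=a$ and $T_3=\kappa=0$. If $d<r$, then $m=r$, and we choose $\delta>0$ so that Assumption 3 holds on $[-2\delta,2\delta]$. By (5), the event $\{|a|>\delta\}$ contributes at most $C\,\mathbb P(|a|>\delta)\to0$. On its complement, for large $t$,
$$\mathbb E(T_3\mid\mathcal F_{t-1})=\varphi'(x)\frac{F_t(y)-F_t(a)}{\eta}=\varphi'(x)\frac{y-a}{\eta}\{f_t(0)+O(|a|+|y|)\}.$$
This is bounded, and by (6) it equals $-\varphi'(0)U_df_t(0)+o_{\mathbb P}(1)$. Since $\mathbb E\{U_df_t(0)\}=\kappa$, the claim follows. Combining the four limits gives $R_t\to\frac12\Omega\varphi''(0)+\kappa\varphi'(0)$. ∎

### A.2 From a local inequality to an upper bound

*Proof of Proposition 3.* Choose $\delta>0$ so that $[-\delta,\delta]$ is interior to $I$ and $Hp'\ge\lambda p$ there. For an integer $N\ge2$, put
$$\varphi(q)=p(q)+(q/\delta)^{2N}.$$
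Then $\varphi\ge p$ and $\mathcal L(\varphi)=\mathcal L(p)$. Since $qH(q)\ge\mu q^2$ on $I$,
$$H\varphi'-\lambda\varphi\ge(Hp'-\lambda p)+(2N\mu-\lambda)(q/\delta)^{2N}.$$
For large $N$, the right side is nonnegative throughout $I$. Indeed, both terms are nonnegative when $|q|\le\delta$. Elsewhere, the first term is bounded and the second is at least $2N\mu-\lambda$. Both endpoints of $I$ exceed $\delta$ in absolute value, so large $N$ also ensures $\varphi'(\underline q)<0<\varphi'(\overline q)$. Fix such an $N$.

Lemma 2 now gives $\mathbb E\varphi(q_t)\le(1-\lambda\eta_t)\mathbb E\varphi(q_{t-1})+\eta_t^2R_t$. Set $v_t=\mathbb E\varphi(q_t)/\eta_t$. Because $\eta_{t-1}/\eta_t=1+o(\eta_t)$,
$$v_t\le(1-\lambda_t\eta_t)v_{t-1}+\eta_tR_t\qquad\text{for some }\lambda_t\to\lambda.$$
If $K>\limsup_tR_t/\lambda$, then eventually $v_t-K\le(1-\lambda_t\eta_t)(v_{t-1}-K)$. These factors eventually lie in $(0,1)$, and their product tends to zero since $\sum_t\eta_t=\infty$. Hence $\limsup_tv_t\le K$. As $p\le\varphi$, we conclude that
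$$\limsup_t\frac{\mathbb Ep(q_t)}{\eta_t}\le\frac{\limsup_tR_t}{\lambda}<\infty.\tag{7}$$

This argument applies in particular to the pair $(p,\lambda)=(q^2,2\mu)$, by Assumption 2. Thus $\mathbb Eq_t^2=O(\eta_t)$, and $q_t\to0$ in probability. For the original pair, Lemma 2 then gives $R_t\to\mathcal L(\varphi)=\mathcal L(p)$, and (7) is the asserted bound. ∎

### A.3 Two quadratics

*Proof of Theorem 1.* Let $s\in\{-1,1\}$ and $0<\epsilon<h$.

First take $p=sp_2$ and $\lambda=2h-s\epsilon$. By (4), $Hp'-\lambda p=\epsilon q^2+o(q^2)$, which is nonnegative near $0$. Proposition 3 gives
$$\limsup_t\frac{s\,\mathbb Eq_t^2}{\eta_t}\le\frac{s\Omega}{2h-s\epsilon}.$$

Next take $p=sp_1+\epsilon p_2$ and $\lambda=h$. Now $Hp'-\lambda p=\epsilon hq^2+o(q^2)$. Since $sp_1\le p$,
$$\limsup_t\frac{s\,\mathbb Ep_1(q_t)}{\eta_t}\le\frac{s(\kappa-\beta\Omega)+\epsilon\Omega}{h}.$$

Let $\epsilon\downarrow0$ and use both signs. This shows that $\mathbb Eq_t^2/\eta_t\to\Omega/(2h)$ and $\mathbb Ep_1(q_t)/\eta_t\to(\kappa-\beta\Omega)/h$. Since $q=p_1+\beta p_2$,
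$$\frac{\mathbb Eq_t}{\eta_t}\longrightarrow\frac{\kappa-\beta\Omega}{h}+\frac{\beta\Omega}{2h}=\frac\kappa h-\frac{f'(0)\Omega}{4h^2}=B.$$
Summing $\mathbb Eq_t=B\eta_t+o(\eta_t)$ gives the averaged expansion, because $\sum_t\eta_t=\infty$. For polynomial stepsizes, $\bar\eta_n\asymp n^{-\gamma}$. ∎

### A.4 Constant stepsizes

*Proof of Corollary 4.* The first part of Appendix A.1 proves (3), with $|R_t|\le C$, uniformly over $t\ge m$ and sufficiently small $\eta$.

Now interpret $u\to0$ as $\lim_{\eta\downarrow0}\limsup_t|u|=0$, and define convergence in probability accordingly. Fixed shifts of $t$ do not affect these limits. Bounded convergence remains valid, since $\mathbb E|Z|\le\epsilon+C\,\mathbb P(|Z|>\epsilon)$ whenever $|Z|\le C$. The second part of Appendix A.1 therefore holds with this interpretation.

For each fixed small $\eta$, Appendix A.2 proves (7) with $\lambda_t=\lambda$. The pair $(q^2,2\mu)$ gives $\limsup_t\mathbb Eq_t^2\le C\eta$, so $q_t\to0$ in probability in the new sense. Proposition 3 follows with $\limsup_{\eta\downarrow0}\limsup_t$ in place of $\limsup_t$. The two choices of $p$ in Appendix A.3 complete the proof. ∎

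## B Proof of the coverage bound

### B.1 The normal approximation used

We use one published result, Theorem 2.2 of Rinott (1994). Let $Y_1,\dots,Y_n$ be centered, with $|Y_t|\le M$ and $\sigma^2=\operatorname{Var}(\sum_tY_t)>0$. Suppose there is a graph on the indices, with all degrees below $D$, such that disjoint sets joined by no edge index independent families. Then
$$\sup_x\Big|\mathbb P\Big(\sum_tY_t\le\sigma x\Big)-\Phi(x)\Big|\le\frac{DM}{\sqrt{2\pi}\,\sigma}+\frac{16\sqrt n\,D^{3/2}M^2}{\sigma^2}+\frac{10nD^2M^3}{\sigma^3}.\tag{8}$$
This bound is $O(n^{-1/2})$ when $D$ is fixed, $M=O(n^{-1/2})$ and $\sigma$ is bounded away from zero.

### B.2 The tangent-line argument

*Proof of Theorem 5.* Constants here depend only on $r,b,\alpha,C_w,v_*$. We may assume that $n$ exceeds a threshold depending on these quantities. Write
$$V=V_n,\qquad S=S_n(q^\star),\qquad Q=\widehat V_b(q^\star),\qquad \theta=\frac{z}{2\sqrt V}\le C.$$
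For every $v\ge0$,
$$0\le\theta(V+v)-z\sqrt v=\theta(\sqrt v-\sqrt V)^2\le\theta(v-V)^2/V.\tag{9}$$

*The hull.* By (9), $\mathcal A_n$ is contained in
$$\mathcal B_n=\{q:|S_n(q)|\le\theta(V+\widetilde V(q))\}.$$
Changing the $i$th score from $-\tau$ to $1-\tau$ raises $S_n$ by $w_i$. It changes $\widehat V_b$, and hence $\widetilde V$, by at most
$$w_i^2+2w_i\sum_{0<|j-i|\le b}w_j\le(4b+1)C_wn^{-1/2}w_i\le w_i/\theta.$$
Tied observations can be flipped one at a time. Both functions $S_n\pm\theta\widetilde V$ are therefore nondecreasing, so $\mathcal B_n$ is an interval and its closure contains $C^{\rm H}_{n,\alpha}$. Almost surely no observation equals $q^\star$, and then both functions are constant near $q^\star$. Thus, almost surely, $q^\star\in C^{\rm H}_{n,\alpha}$ implies $q^\star\in\mathcal B_n$.

*The remainder.* Write $Q=\sum_t\xi_t$, where
$$\xi_t=w_t\psi_t\Big(w_t\psi_t+2\sum_{k=1}^{\min(b,t-1)}w_{t-k}\psi_{t-k}\Big).$$
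Each $\xi_t$ is bounded by $C/n$ and depends only on $\varepsilon_{t-r-b+1},\dots,\varepsilon_t$. Hence $\operatorname{Var}Q\le C/n$. Also $\mathbb EQ=V$, because $b\ge r-1$. By Chebyshev's inequality, the event $\mathcal G=\{|Q-V|\le n^{-1/4}\}$ has $\mathbb P(\mathcal G^c)\le Cn^{-1/2}$. On $\mathcal G$ we have $Q\ge1/n$, so $\widetilde V(q^\star)=Q$.

Put $Z_\pm=\pm S-\theta(Q-V)$ and $\rho=\theta n^{-1/2}/V$. Then
$$\max(Z_+,Z_-)-z\sqrt V=|S|-\theta(V+Q).$$
By (9) and the hull step, almost surely on $\mathcal G$,
$$\max(Z_+,Z_-)\le z\sqrt V-\rho\ \Longrightarrow\ q^\star\in C^{\rm H}_{n,\alpha}\ \Longrightarrow\ \max(Z_+,Z_-)\le z\sqrt V.$$
On $\mathcal G$, at most one of $Z_\pm$ exceeds $z\sqrt V$, since $Z_++Z_-=2\theta(V-Q)<z\sqrt V$. Consequently,
$$\sum_\pm\mathbb P(Z_\pm>z\sqrt V)-2\mathbb P(\mathcal G^c)\le\mathbb P(q^\star\notin C^{\rm H}_{n,\alpha})\le\sum_\pm\mathbb P(Z_\pm>z\sqrt V-\rho)+\mathbb P(\mathcal G^c).\tag{10}$$

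*The two tails.* Each $Z_\pm$ is the sum of the centered variables $\pm w_t\psi_t-\theta(\xi_t-\mathbb E\xi_t)$. These satisfy the hypotheses of (8) with $M=Cn^{-1/2}$ and $D=2(r+b)$. By the triangle inequality in $L^2$, the standard deviation of $Z_\pm$ differs from $\sqrt V\ge\sqrt{v_*}$ by at most $\theta\sqrt{\operatorname{Var}Q}\le Cn^{-1/2}$.

After standardization, both thresholds in (10) therefore equal $z+O(n^{-1/2})$. By (8), each of the four tail probabilities is $\alpha/2+O(n^{-1/2})$. Substitution in (10) proves the theorem. ∎
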